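# The learning curve of query-by-committee

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1992, Seung, Opper and Sompolinsky used the replica method to predict the learning curve of query-by-committee on a high-dimensional perceptron. We prove their prediction and extend it to Gaussian inputs with a general covariance spectrum, which gives exact scaling laws for power-law features. We also show that the predicted exponential rate persists however fast the number of labels grows with the dimension.

## 1 Introduction

We determine the exact learning curve of *query-by-committee* (QBC) for linear separators in high dimension. QBC keeps a posterior distribution over the separators that fit the labels seen so far. It reads unlabeled points one at a time, and pays for a label when a committee of $2k$ separators, drawn from the posterior, is evenly split.

The paper that proposed the algorithm [SOS92] also predicted how well it would do. For isotropic inputs in $\mathbb R^d$ and $n=\alpha d$ labels, a replica calculation gave a limiting error curve as $d\to\infty$. This curve decays like $e^{-I_k\alpha}$, where

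$$I_k=\frac{\int[\Phi(a)\Phi(-a)]^k\,h(\Phi(a))\,da}{\int[\Phi(a)\Phi(-a)]^k\,da}.$$

Here $\Phi$ is the standard normal distribution function and $h$ is the binary entropy in nats. For a committee of two, $I_1\approx0.523$.

We know of no published proof of this prediction. Exponential decay was established in [FSST97], but with the exponent determined only up to a constant factor. The methods that have confirmed replica formulas for passive learning rely on independent examples. Under QBC each query influences all later ones, so it cannot be left out and treated as independent of the rest.

In Section 3, we overcome this difficulty with a *balance law*. It expresses the variance of the posterior in terms of the margins that the queries had when they were chosen, and it holds for arbitrary adaptive selection rules and anisotropic inputs.

In Section 4, we use the balance law to show that the error of QBC converges to a curve given by a scalar integral equation (Theorem 9). The isotropic case is the prediction of [SOS92]. When the eigenvalues of the input covariance decay like $i^{-b}$, the curve decays like $\alpha^{-(b-1)/2}$, with a constant that we identify. The passive curve decays like $\alpha^{-(b-1)/(b+1)}$.

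In Section 5, we leave the regime $n=O(d)$. For isotropic inputs, we show that the error is

$$\exp\big(-(I_k+o(1))\,n/d\big)$$

whenever $d\to\infty$ and $n/d\to\infty$, at any relative speed (Theorem 13). Section 6 discusses earlier work.

## 2 The model

### 2.1 Inputs and targets

The target $w^*$ is drawn from $\gamma=\mathcal N(0,I_d)$. Inputs are independent draws from $\mathcal N(0,\Sigma/D)$, where $0\prec\Sigma\preceq I_d$ and $D=\operatorname{Tr}\Sigma$. The label of $x$ is $\operatorname{sign}(x\cdot w^*)$, and $\operatorname{err}(w)$ is the probability that $w$ and $w^*$ label a fresh input differently.

Labels do not depend on scale, so any covariance can be put in this form, with $D$ equal to its effective rank. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Sigma$. We assume the following throughout.

**Assumption 1.** *$D\to\infty$, and the probability measures $\varrho_D=D^{-1}\sum_i\lambda_i\delta_{\lambda_i}$ converge weakly to a measure $\varrho\ne\delta_0$ on $[0,1]$.*

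The dimension $d$ may be arbitrarily larger than $D$. The *isotropic case* is $\Sigma=I_d$, where $D=d$ and $\varrho=\delta_1$. In that case rotation invariance makes our results valid for every fixed nonzero target.

### 2.2 The algorithm

Let $x_t$ be the $t$-th query and $y_t$ its label, and put $\bar x_t=y_tx_t$. The version space is the cone

$$K_t=\{w:\bar x_i\cdot w>0\text{ for all }i\le t\}.$$

The posterior $\mu_t$ is $\gamma$ conditioned on $K_t$, and its mean is $m_t$. We study QBC in the filtering form of [FSST97], shown in Figure 1. The integer $k$ is fixed, and $k=0$ is passive learning.

> For $t=1,2,\dots$:
> - Repeat until an input is accepted:
>   - Read a new input $x$ and draw $w_1,\dots,w_{2k}$ independently from $\mu_{t-1}$.
>   - Accept $x$ if exactly $k$ of the numbers $x\cdot w_i$ are positive.
> - Set $x_t=x$ and request $y_t$.

*Figure 1: Query-by-committee.*

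Thus $x$ is accepted with probability $\binom{2k}{k}p(x)^k(1-p(x))^k$, where $p(x)=\mu_{t-1}\{w:x\cdot w>0\}$.

### 2.3 The limiting equation

The spectrum enters through the strictly decreasing function

$$R(\theta)=\int\frac{\varrho(d\lambda)}{1+\theta\lambda},\qquad\theta\ge0.$$

For $0\le s<s_{\max}:=-\ln\varrho(\{0\})$, define $N(s)=\theta e^{-s}$, where $\theta$ solves $R(\theta)=e^{-s}$. In the isotropic case, $N(s)=1-e^{-s}$.

Let $\varphi=\Phi'$, let $\xi$ always denote an independent standard normal variable, and put

$$J(a)=\frac{\varphi(a)^2}{\Phi(a)\Phi(-a)}.$$

Let $a_r$ be a random variable with density proportional to

$$\exp\Big(-\frac{a^2}{2(e^r-1)}\Big)\,[\Phi(a)\Phi(-a)]^k .$$

We take $a_0=0$, and when $k\ge1$ we also allow $r=\infty$. For $r\le s$, define

$$a_{r,s}=e^{(s-r)/2}a_r+\sqrt{e^{s-r}-1}\,\xi,\qquad G(r,s)=\mathbb E J(a_{r,s}),\qquad I(r)=\mathbb E\,h(\Phi(a_r)).$$

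The learning curve will be described by the equation

$$N(s(\alpha))=\int_0^\alpha G\big(s(\tau),s(\alpha)\big)\,d\tau,\qquad\alpha\ge0.\tag{1}$$

Here $e^{-s(\alpha)}$ stands for the posterior variance of $x\cdot w$ at a typical input after $\alpha D$ labels.

### 2.4 Strongly log-concave measures

We write $\mu f$ for the expectation of $f$ under $\mu$, and $W_1,W_2$ for Wasserstein distances. A probability measure is *strongly log-concave* if its density with respect to $\gamma$ is log-concave. Every $\mu_t$ has this property. For such a measure $\mu$, and for $\mu'\ll\mu$, the following inequalities are standard [BE85, BL00]:

$$\operatorname{Var}_\mu f\le\mu|\nabla f|^2,\qquad\mu\,e^{f-\mu f}\le e^{\operatorname{Lip}(f)^2/2},\tag{2}$$

$$W_2(\mu',\mu)^2\le2\,\mathrm{KL}(\mu'\|\mu)\le\mu'\big|\nabla\ln(d\mu'/d\mu)\big|^2 .\tag{3}$$

We use the last one only for smooth positive densities.

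For $j\ge1$, let $M_j(\mu)=\operatorname{Tr}(\Sigma^j\operatorname{Cov}\mu)/D$. By (2), $\operatorname{Cov}\mu\preceq I_d$, so $0\le M_{j+1}\le M_j\le1$. The triangle inequality in $L^2$ gives

$$\big|\sqrt{M_j(\mu)}-\sqrt{M_j(\mu')}\big|\le W_2(\mu,\mu')/\sqrt D.\tag{4}$$

The quantities that we will track are

$$v_t=M_1(\mu_t),\qquad q_t=m_t^\top\Sigma m_t/D,\qquad u_t=x_t\cdot m_{t-1}.$$

## 3 Posteriors under adaptive selection

In this section the queries are chosen by an arbitrary *selection rule*. The rule sees a sequence of independent inputs and a random seed, all independent of $w^*$. In each round it queries an input that it has not queried before.

Let $\mathcal F_t$ be generated by the inputs, the seed, and $y_1,\dots,y_t$. Then $x_t$ is $\mathcal F_{t-1}$-measurable, and $w^*$ has law $\mu_t$ given $\mathcal F_t$.

Fix $\alpha>0$ and $n=\lfloor\alpha D\rfloor$. Positive constants $c,C$ do not depend on $D$, and "with high probability" means with probability tending to one.

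### 3.1 The volume of the version space

Our first lemma compares the true likelihood with any other likelihood evaluated on the same adaptively chosen data.

**Lemma 1.** *Let $\Lambda_1,\dots,\Lambda_n:\mathbb R\to[0,1]$ be fixed functions with $\Lambda_t(z)+\Lambda_t(-z)\le1$, and let $Z=\int\prod_t\Lambda_t(\bar x_t\cdot w)\,\gamma(dw)$. Then $\mathbb E[Z/\gamma(K_n)]\le1$.*

*Proof.* Given $\mathcal F_0$, the rule is a binary decision tree, and each leaf is reached with probability equal to its value of $\gamma(K_n)$. The conditional expectation is therefore the sum of $Z$ over the reachable leaves. For each $w$, summing from the leaves up to the root shows that the products $\prod_t\Lambda_t(\bar x_t\cdot w)$ add up to at most one. ∎

**Lemma 2.** *There is a constant $v_0>0$ such that, with high probability, for all $t\le t'\le n$,*

$$v_t\ge v_0,\qquad|m_t|^2\le CD,\qquad(\sqrt{v_t}-\sqrt{v_{t'}})^2\le C(t'-t+\ln D)/D .$$

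*Moreover, $\mathbb E(v_{t'}-v_t)_+\le2/\sqrt D$, and $\max_t|q_t+v_t-1|\to0$ in probability.*

*Proof.* Apply Lemma 1 at horizon $t'$, with $\Lambda_i=\mathbf 1_{(0,\infty)}$ for $i\le t$ and $\Lambda_i=1/2$ afterwards. This gives $\mathbb E[\gamma(K_t)/\gamma(K_{t'})]\le2^{t'-t}$. By Markov's inequality and a union bound, with high probability all pairs satisfy

$$\mathrm{KL}(\mu_{t'}\|\mu_t)=\ln\frac{\gamma(K_t)}{\gamma(K_{t'})}\le(t'-t)\ln2+3\ln D .$$

The second and third bounds now follow from (3) and (4).

For the first bound, let $V_i$ be the variance of $\mu_t$ along the $i$-th eigenvector of $\Sigma$. Then

$$CD\ge2\,\mathrm{KL}(\mu_t\|\gamma)\ge\sum_i(V_i-1-\ln V_i),$$

and every term of the sum is nonnegative. By Assumption 1, at least $cD$ eigenvalues exceed $c$. By Jensen's inequality the average of the corresponding $V_i$ is bounded below, and hence so is $v_t$.

Next let $Q(w)=(w-m_t)^\top\Sigma(w-m_t)/D$. Under $\mu_t$ it has mean $v_t$ and, by (2), variance at most $4/D$. Since $v_{t'}\le\mathbb E[Q(w^*)\mid\mathcal F_{t'}]$, we get the bound on $\mathbb E(v_{t'}-v_t)_+$.

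Finally, $q_t+v_t=\mathbb E[w^{*\top}\Sigma w^*/D\mid\mathcal F_t]$ is a martingale with mean one and variance at most $2/D$. Doob's inequality gives the last claim. ∎

### 3.2 Gaussian projections

Random projections of a concentrated measure are nearly Gaussian [S78, DF84]. We use this fact in the following form.

**Lemma 3.** *Let $U$ be a centered random vector with $\mathbb E|U|^2=\sigma^2$ and with $\operatorname{Var}f(U)\le P\,\mathbb E|\nabla f(U)|^2$ for all smooth $f$. If $g$ is an independent standard Gaussian vector, then*

$$\mathbb E_g\big|\mathbb E_Ue^{ig\cdot U}-e^{-\sigma^2/2}\big|^2\le5\sigma\sqrt P .$$

*Proof.* Let $U'$ be an independent copy of $U$. The left side equals

$$\mathbb Ee^{-|U-U'|^2/2}-2e^{-\sigma^2/2}\,\mathbb Ee^{-|U|^2/2}+e^{-\sigma^2}.$$

The hypothesis gives $\operatorname{Var}|U|^2\le4P\sigma^2$ and $\mathbb E(U\cdot U')^2\le P\sigma^2$. Hence $\mathbb E\big||U|^2-\sigma^2\big|\le2\sigma\sqrt P$ and $\mathbb E\big||U-U'|^2-2\sigma^2\big|\le6\sigma\sqrt P$. Now use that $e^{-z/2}$ is $\frac12$-Lipschitz on $[0,\infty)$. ∎

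For the rest of Section 3, the rule has only $O(D)$ inputs to choose from. Standard bounds on Gaussian matrices show that, with high probability, every input has norm at most 2 and the matrix of all inputs has operator norm at most $C$. This event belongs to $\mathcal F_0$, and we work on it. In particular, for any Lipschitz $f$, any set $S\subseteq[n]$ and any signs,

$$w\mapsto\sum_{t\in S}f(\pm x_t\cdot w)\quad\text{is }C\operatorname{Lip}(f)\sqrt D\text{-Lipschitz}.\tag{5}$$

Fix $j\ge1$, and let $\mu$ be strongly log-concave with mean $m$. Define $\Delta(x,\mu)$ to be the $W_1$ distance between the law of

$$\big(x\cdot(w-m),\ \Sigma^jx\cdot(w-m)\big),\qquad w\sim\mu,$$

and the centered Gaussian law with variances $M_1(\mu),M_{2j+1}(\mu)$ and covariance $M_{j+1}(\mu)$. Note that $\Delta(-x,\mu)=\Delta(x,\mu)$.

The next lemma shows that $\Delta$ is rarely large, whichever inputs are selected and in whichever order.

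**Lemma 4.**

*(a) For a fresh input $x$, $\sup_\mu\mathbb E\,\Delta(x,\mu)\to0$.*

*(b) Fix $\delta>0$ and a log-concave $\Lambda:\mathbb R\to[0,1]$. With high probability, the following holds simultaneously for all sequences $z_1,\dots,z_n$ of distinct inputs with arbitrary signs. If the measures $\nu_i\propto\gamma\prod_{l\le i}\Lambda(z_l\cdot w)$ are well defined, then $\Delta(z_i,\nu_{i-1})>\delta$ for at most $C_\delta\ln D$ values of $i$.*

*Proof.* Write $x=\Sigma^{1/2}g/\sqrt D$ with $g$ standard Gaussian. For $\theta\in\mathbb R^2$, apply Lemma 3 to

$$U=D^{-1/2}\Sigma^{1/2}(\theta_1I_d+\theta_2\Sigma^j)(w-m).$$

By (2), we have $\sigma\le|\theta_1|+|\theta_2|$ and $P\le(|\theta_1|+|\theta_2|)^2/D$. So the difference between the characteristic functions of the two laws in the definition of $\Delta$ tends to zero in mean square, locally uniformly in $\theta$.

These laws have second moments at most $2|x|^2$ and $2$. Families with bounded second moments are relatively compact in $W_1$, and characteristic functions identify their limits. Thus $\Delta\to0$ in probability along any sequence of measures $\mu$. Since $\mathbb E\Delta^2$ is bounded, (a) follows.

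Because $\operatorname{Cov}\mu\preceq I_d$, the function $\Delta$ is $\sqrt{2/D}$-Lipschitz in $g$. Gaussian concentration and (a) give $\Pr(\Delta(x,\mu)>\delta)\le e^{-\delta^2D/16}$ for large $D$, uniformly in $\mu$.

Now fix the indices of the inputs, their signs, and a set of $B$ positions. Each $z_i$ is then independent of $\nu_{i-1}$, so the probability that $\Delta>\delta$ at all $B$ positions is at most $e^{-B\delta^2D/16}$. There are $e^{O(D\ln D)}$ such choices, and a union bound with $B=\lceil C_\delta\ln D\rceil$ proves (b). ∎

### 3.3 The margins of the queries

We can now describe the margins of all the queries under the final posterior.

**Lemma 5.** *For every bounded Lipschitz $f:[0,\infty)\to\mathbb R$,*

$$\frac1D\sum_{t\le n}\Big(\mu_nf(\bar x_t\cdot w)-\mathbb E_\xi f\big(|u_t+\sqrt{v_{t-1}}\,\xi|\big)\Big)\to0\quad\text{in probability}.$$

*Proof.* Put $F_t(w)=f(|x_t\cdot w|)$ and $Y_t=\sum_{i\le t}(F_i(w^*)-\mu_{i-1}F_i)$. By (2) and (5),

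$$\mathbb E[Y_t^2-Y_{t-1}^2\mid\mathcal F_{t-1}]=\operatorname{Var}_{\mu_{t-1}}F_t+2\operatorname{Cov}_{\mu_{t-1}}\Big(F_t,\sum_{i<t}F_i\Big)=O(\sqrt D).$$

Thus $\mathbb E[Y_n^2\mid\mathcal F_0]=O(D^{3/2})$, and so

$$\sum_{t\le n}(\mu_nF_t-\mu_{t-1}F_t)=\mathbb E[Y_n\mid\mathcal F_n]=o_P(D).$$

On $K_n$ we have $|x_t\cdot w|=\bar x_t\cdot w$. Apply Lemma 4(b) with $\Lambda=\mathbf 1_{(0,\infty)}$ to the queries in their actual order. For all but $C_\delta\ln D$ rounds, $\mu_{t-1}F_t$ is within $\delta\operatorname{Lip}(f)$ of the Gaussian expectation in the statement. Since $\delta$ is arbitrary, the lemma follows. ∎

### 3.4 A balance law

The contribution of a query to the precision of the posterior is a nonlinear function of the law of its margin. We will need to approximate it by a linear one, so that Lemma 5 applies. Let

$$\chi=-(\ln\Phi)'',\qquad T\psi(a)=\mathbb E[\psi(a+\xi)\mid a+\xi>0].$$

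Since $\chi(a)=1-\operatorname{Var}(a+\xi\mid a+\xi>0)$, the function $\chi$ takes values in $(0,1)$, with limits $1$ at $-\infty$ and $0$ at $+\infty$.

For $\eta>0$, let $\ell(z)=-\ln\Phi(z/\eta)$. This function is convex, with $\ell''\le\eta^{-2}$. Let $P^\eta_{\omega,v}$ be the law $\mathcal N(\omega,v)$ reweighted by $e^{-\ell}$. Its normalizing constant is $\Phi(\omega/\sqrt{v+\eta^2})$. Integrating by parts, and then differentiating the logarithm of this constant twice in $\omega$, we find that under $P^\eta_{\omega,v}$,

$$B_\eta(\omega,v):=\operatorname{Cov}(\ell'(z),z)=1-\frac{\operatorname{Var}z}{v}=\frac v{v+\eta^2}\,\chi\Big(\frac\omega{\sqrt{v+\eta^2}}\Big).\tag{6}$$

**Lemma 6.** *For every $\epsilon>0$ there is a Lipschitz function $\psi:\mathbb R\to\mathbb R$, constant on $(-\infty,0]$ and zero for large arguments, with the following properties.*

*(a) $|T\psi(a)-\chi(a)|\le\epsilon$ for all $a\in\mathbb R$.*

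*(b) If $\eta$ is small enough, then $|P^\eta_{\omega,v}\,\psi(z/\sqrt v)-B_\eta(\omega,v)|\le2\epsilon$ for all $\omega\in\mathbb R$ and $v\in[v_0/2,1]$.*

The proof is in the appendix. To state the main result of this section, define

$$\kappa(u,v',v)=\mathbb E\,J\Big(\frac{u+\sqrt{(v'-v)_+}\,\xi}{\sqrt v}\Big).$$

**Theorem 7.** *For every selection rule with $O(D)$ inputs,*

$$v_n-R\Big(\frac1{Dv_n}\sum_{t\le n}\kappa(u_t,v_{t-1},v_n)\Big)\to0\quad\text{in probability}.$$

*Proof.* Fix $\epsilon$, take $\psi$ from Lemma 6, and then fix a small $\eta$. Constants without subscripts do not depend on these choices.

Write $\psi_v(z)=\psi(z/\sqrt v)$. For $v,v'\in[v_0/2,1]$ we have $\|\psi_v-\psi_{v'}\|_\infty\le C_\psi|v-v'|$. By passing to a finite net, we may therefore apply Lemma 5 to $\psi_v$ even when $v$ is random.

*Step 1: softening and thinning the posterior.* Put the queries in a uniformly random order, and choose a position $n'$ uniformly among the last $\lfloor\sqrt D\rfloor$. Both choices are independent of everything else. Let $S$ be the set of queries in the first $n'$ positions, and define

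$$\nu(dw)\propto\gamma(dw)\prod_{t\in S}e^{-\ell(\bar x_t\cdot w)} .$$

Let $\nu^{(t)}$ be the same measure with the factor $t$ omitted. All these measures are strongly log-concave.

Given $S$, apply Lemma 1 with $\Lambda_t=e^{-\ell}$ for $t\in S$ and $\Lambda_t=1/2$ otherwise. We have

$$\mathrm{KL}(\mu_n\|\nu)=\ln\frac Z{\gamma(K_n)}+\sum_{t\in S}\mu_n\ell(\bar x_t\cdot w)+(n-n')\ln2 .$$

The first term is at most $\ln D$ with high probability. On $[0,\infty)$, the function $\ell$ is nonnegative, bounded and Lipschitz, with integral $C\eta$. By Lemma 5 and the bound $v_{t-1}\ge v_0$, the second term is at most $(C\eta+o_P(1))D$. Hence (3) gives

$$W_2(\mu_n,\nu)^2\le(C\eta+o_P(1))D.\tag{7}$$

Put $v=M_1(\nu)$. By (4), $|v-v_n|\le C\sqrt\eta+o_P(1)$. For small $\eta$, it follows that $v\ge v_0/2$ with high probability. From (5) and (7),

$$\frac1D\Big|\sum_{t\in S}\nu\,\psi_v(\bar x_t\cdot w)-\sum_{t\le n}\mu_n\psi_{v_n}(\bar x_t\cdot w)\Big|\le C_\psi\sqrt\eta+o_P(1).\tag{8}$$

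*Step 2: leaving one query out.* Apply Lemma 4(b), with $\Lambda=e^{-\ell}$, to the random order. On the event of that lemma, position $n'$ is exceptional with probability at most $C_\delta\ln D/\lfloor\sqrt D\rfloor$. Given the data and $S$, the query in that position is uniform on $S$. Therefore, for each fixed $j$ and $\delta$,

$$\#\{t\in S:\Delta(\bar x_t,\nu^{(t)})>\delta\}=o_P(D).\tag{9}$$

By Lemma 2 and (7), the mean of $\nu$ has squared norm $O(D)$ with high probability. Our bounds on the inputs, together with $\operatorname{Cov}\nu\preceq I_d$, then give $\sum_t\nu(\bar x_t\cdot w)^2=O(D)$. Also, by (3),

$$W_2(\nu,\nu^{(t)})^2\le|x_t|^2\,\nu\,\ell'(\bar x_t\cdot w)^2\le C_\eta\big(1+\nu(\bar x_t\cdot w)^2\big).$$

Put $\omega_t=\nu^{(t)}(\bar x_t\cdot w)$. For any fixed $L\ge1$, all but $O(D/L)$ indices thus satisfy $|\omega_t|\le C_\eta\sqrt L$ and, by (4), $M_i(\nu^{(t)})=M_i(\nu)+o(1)$ for every $i$.

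The law of $(\bar x_t\cdot w,\ \Sigma^j\bar x_t\cdot w)$ under $\nu$ is its law under $\nu^{(t)}$, reweighted by $e^{-\ell}$ in the first coordinate. For a Gaussian pair, the second coordinate is a multiple of the first plus an independent term. So if the law under $\nu^{(t)}$ were exactly Gaussian, with second moments given by the $M_i(\nu)$, the following would be equalities:

$$\operatorname{Cov}_\nu\big(\ell'(\bar x_t\cdot w),\Sigma^j\bar x_t\cdot w\big)\approx\frac{M_{j+1}(\nu)}v\,B_\eta(\omega_t,v),\qquad\nu\,\psi_v(\bar x_t\cdot w)\approx P^\eta_{\omega_t,v}\psi_v .\tag{10}$$

We claim that the absolute errors in (10), summed over $t\in S$, are $o_P(D)$.

By (2), the centered laws in question satisfy a common subgaussian bound. The set of laws satisfying this bound is compact in $W_1$, and integrals of continuous functions of polynomial growth are continuous on it. For bounded $\omega_t$, the normalizing constant of the reweighting is bounded below. Hence, for fixed $L$, the errors tend to zero with $\delta$, uniformly over the indices not excluded above.

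At the excluded indices, both sides of (10) are bounded. In particular, the covariance is at most $4\eta^{-2}$ in absolute value by (2). Using (9), and letting $D\to\infty$, then $\delta\to0$, and then $L\to\infty$, proves the claim.

*Step 3: the covariance.* Integration by parts under $\nu$ gives

$$\operatorname{Tr}\Sigma^j=\operatorname{Tr}(\Sigma^j\operatorname{Cov}\nu)+\sum_{t\in S}\operatorname{Cov}_\nu\big(\ell'(\bar x_t\cdot w),\Sigma^j\bar x_t\cdot w\big).$$

Define

$$\theta=\frac1{Dv}\sum_{t\in S}B_\eta(\omega_t,v).$$

This number lies in $[0,2\alpha/v_0]$ and does not depend on $j$. By (10), for each $j\ge1$,

$$D^{-1}\operatorname{Tr}\Sigma^j=M_j(\nu)+\theta M_{j+1}(\nu)+o_P(1).$$

Let $V_i$ be the variance of $\nu$ along the $i$-th eigenvector of $\Sigma$, and let $\tilde\varrho=D^{-1}\sum_i\lambda_iV_i\delta_{\lambda_i}$. This measure has total mass $v$. The last display says that for every polynomial $f$,

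$$\int f(\lambda)(1+\theta\lambda)\,\tilde\varrho(d\lambda)=\int f\,d\varrho+o_P(1).$$

By polynomial approximation, this holds uniformly over any compact subset of $C[0,1]$. We may therefore take $f(\lambda)=1/(1+\theta\lambda)$, which gives

$$v=R(\theta)+o_P(1).\tag{11}$$

*Step 4: the value of $\theta$.* Combining Lemma 6(b), (10), (8) and Lemma 5, we obtain

$$\Big|\theta v-\frac1D\sum_{t\le n}\mathbb E_\xi\,\psi_{v_n}\big(|u_t+\sqrt{v_{t-1}}\,\xi|\big)\Big|\le2\alpha\epsilon+C_\psi\sqrt\eta+o_P(1).$$

By Lemma 2, replacing $v_{t-1}$ with $\max(v_{t-1},v_n)$ costs only $o_P(1)$. The $t$-th term then becomes $\mathbb E\,\psi(|a+\xi|)$, where $a$ is an independent Gaussian variable with mean $u_t/\sqrt{v_n}$ and variance $(v_{t-1}-v_n)_+/v_n$.

For fixed $a$,

$$\mathbb E\,\psi(|a+\xi|)=\Phi(a)\,T\psi(a)+\Phi(-a)\,T\psi(-a).$$

Since $\Phi(a)\chi(a)=a\varphi(a)+\varphi(a)^2/\Phi(a)$, we also have

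$$J(a)=\Phi(a)\,\chi(a)+\Phi(-a)\,\chi(-a).$$

By Lemma 6(a), the $t$-th term is thus within $\epsilon$ of $\kappa(u_t,v_{t-1},v_n)$.

The function $R$ is 1-Lipschitz. So by (11), the expression in the theorem is at most $C\epsilon+C_\psi\sqrt\eta+o_P(1)$ in absolute value. Let $\eta\to0$ and then $\epsilon\to0$. ∎

## 4 The learning curve of QBC

We first check that equation (1) determines a single curve. Since $G>0$, any continuous nondecreasing solution starts at zero and is strictly increasing. Writing $\alpha(s)$ for its inverse, we can put (1) in the linear form

$$N(s)=\int_0^sG(r,s)\,d\alpha(r).\tag{12}$$

Also, $a_{r,s}$ has the law at time $s$ of the diffusion with generator

$$\mathcal Lf(a)=\tfrac12\big(f''(a)+af'(a)\big),$$

started from $a_r$ at time $r$.

**Lemma 8.** *On any interval $[0,\alpha_0]$, equation (1) has at most one continuous nondecreasing solution with values in $[0,s_{\max})$.*

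*Proof.* The function $\mathcal LJ$ is bounded, and hence so is $\partial_2G(r,s)=\mathbb E\,\mathcal LJ(a_{r,s})$. By Fubini's theorem, (12) reads

$$N(s)=\int_0^sG(r,r)\,d\alpha(r)+\int_0^s\!\int_0^{s'}\partial_2G(r,s')\,d\alpha(r)\,ds' .$$

Given two solutions, let $V(s)$ be the total variation on $[0,s]$ of the difference of their inverses. On their common range, $G(r,r)$ is bounded below, so $V(s)\le C\int_0^sV(s')\,ds'$. Grönwall's inequality gives $V=0$. The inverses are strictly increasing and both reach $\alpha_0$, so the solutions coincide. ∎

From now on, $\mathcal G_t$ denotes the history of QBC through its $t$-th label, which excludes the unread inputs. Given $\mathcal G_t$, the target has law $\mu_t$.

Put $L_t=-\ln\gamma(K_t)$. The increment $L_t-L_{t-1}$ is minus the logarithm of the posterior probability of the observed label. It has bounded conditional second moment, so

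$$L_n=\sum_{t\le n}\mathbb E\big[h(p(x_t))\mid\mathcal G_{t-1}\big]+O_P(\sqrt n).\tag{13}$$

**Theorem 9.** *Equation (1) has a unique continuous nondecreasing solution $s:[0,\infty)\to[0,s_{\max})$. Run QBC for $n=\lfloor\alpha D\rfloor$ rounds, draw $w_n$ from $\mu_n$, and put $q=1-e^{-s(\alpha)}$. Then, in probability,*

$$\operatorname{err}(w_n)\to\frac{\arccos q}\pi,\qquad\operatorname{err}(m_n)\to\frac{\arccos\sqrt q}\pi,\qquad\frac{L_n}D\to\int_0^\alpha I(s(\tau))\,d\tau .$$

*Proof.* Lemma 2 places no restriction on the number of inputs. We may therefore confine attention to rounds in which $v_{t-1}\ge v_0$ and $q_{t-1}=1-v_{t-1}+o(1)$.

In such a round, a fresh input has $x\cdot m_{t-1}\sim\mathcal N(0,q_{t-1})$. By Lemma 4(a),

$$\mathbb E_x\big|p(x)-\Phi(x\cdot m_{t-1}/\sqrt{v_{t-1}})\big|=o(1),$$

uniformly over these rounds. This has two consequences.

First, the acceptance probability is bounded below. So with high probability QBC reads only $O(D)$ inputs, and it agrees with a rule to which Theorem 7 applies.

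Second, given $\mathcal G_{t-1}$, the law of $u_t/\sqrt{v_{t-1}}$ is within $o(1)$, in the bounded-Lipschitz metric, of the law of $a_r$ with $r=-\ln v_{t-1}$.

The function $\kappa$ is bounded and uniformly continuous on $\mathbb R\times[v_0,1]^2$. Define

$$\bar\kappa(v',v)=\mathbb E\,\kappa(\sqrt{v'}\,a_{-\ln v'},\,v',\,v).$$

The law of large numbers for bounded martingale differences, applied on a finite net of values of $v$, gives

$$\sup_{v\in[v_0,1]}\frac1D\Big|\sum_{t\le n}\big(\kappa(u_t,v_{t-1},v)-\bar\kappa(v_{t-1},v)\big)\Big|\to0$$

in probability. The function $\bar\kappa$ is continuous, and $\bar\kappa(e^{-r},e^{-s})=G(r,s)$ for $r\le s$.

By Lemma 2, the paths $\tau\mapsto v_{\lfloor\tau D\rfloor}$ on $[0,\alpha]$ are tight, and every limit in distribution is almost surely continuous and nonincreasing. Write such a limit as $e^{-s(\tau)}$. For each rational $\alpha'\le\alpha$, Theorem 7 gives

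$$e^{-s(\alpha')}=R\Big(e^{s(\alpha')}\int_0^{\alpha'}G\big(s(\tau),s(\alpha')\big)\,d\tau\Big),$$

and by continuity this holds for all $\alpha'\le\alpha$. This is equation (1). So a solution exists, and by Lemma 8 the paths converge to it in probability. In particular, $q_n\to q$.

Both $w^*$ and $w_n$ have marginal law $\gamma$, so $w^{*\top}\Sigma w^*/D$ and $w_n^\top\Sigma w_n/D$ tend to one. Given $\mathcal G_n$, they are independent draws from $\mu_n$. By (2), $w_n^\top\Sigma w^*/D$ and $m_n^\top\Sigma w^*/D$ are both $q_n+o_P(1)$. The two error formulas follow, because $\pi\operatorname{err}(w)$ is the angle between $\Sigma^{1/2}w$ and $\Sigma^{1/2}w^*$.

The limit of $L_n/D$ follows from (13) and the second consequence above. ∎

The entropy can also be written in replica-symmetric form. A direct calculation gives $\mathcal L(h\circ\Phi)=-J/2$, so that

$$\int_r^SG(r,s)\,ds=2I(r)-2\,\mathbb E\,h(\Phi(a_{r,S})).$$

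Integrating (12) from $0$ to $s(\alpha)$, in the isotropic case, yields

$$\int_0^\alpha I(s(\tau))\,d\tau=-\frac{q+\ln(1-q)}2+\int_0^\alpha\mathbb E\,h\big(\Phi(a_{s(\tau),s(\alpha)})\big)\,d\tau.\tag{14}$$

Equation (1) is the corresponding saddle-point equation: it says that the right side of (14) is stationary in the final overlap $q$ when the earlier overlaps are held fixed.

We next describe the tail of the curve. Let $\varepsilon(\alpha)=\pi^{-1}\arccos(1-e^{-s(\alpha)})$ be the limiting error of a posterior sample.

**Corollary 10.**

*(a) In the isotropic case with $k\ge1$, $\varepsilon(\alpha)=\Theta(e^{-I_k\alpha})$.*

*(b) Suppose that $N(s)\sim c_0e^{\beta s}$ as $s\to\infty$, where $\beta=1/(b-1)$ and $b>1$. For $k\ge1$,*

$$\varepsilon(\alpha)\sim\frac{\sqrt2}\pi\Big(\frac{E_k\,\alpha}{c_0}\Big)^{-(b-1)/2},\qquad E_k=\beta\int_0^\infty e^{-\beta t}\,\mathbb EJ\big(e^{t/2}a_\infty+\sqrt{e^t-1}\,\xi\big)\,dt .$$

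*For $k=0$, $\varepsilon(\alpha)=\Theta(\alpha^{-(b-1)/(b+1)})$.*

The proof is in the appendix. The hypothesis of (b) holds for the power-law spectrum $\lambda_i=\min\{1,(i/i_0)^{-b}\}$ with $i_0\to\infty$ and $d/i_0\to\infty$, since $R(\theta)$ is then asymptotic to a multiple of $\theta^{-(b-1)/b}$.

## 5 The exponent at every horizon

Corollary 10 takes $D\to\infty$ first, so it says nothing about a long run in a given dimension. The obstacle is that (2) measures fluctuations on the scale of the prior, while the version space becomes exponentially small. In this section we give an argument that does not depend on scale.

We assume that $\Sigma=I_d$, that $k\ge1$, and that $d$ is large. We rescale the inputs to be $\mathcal N(0,I_d)$.

### 5.1 A single round

Consider a posterior with mean $m\ne0$. Let $e=m/|m|$, and let $\vartheta$ be the angle between $w$ and $e$. Define

$$\Psi=1-\Big|\mathbb E\frac w{|w|}\Big|^2,\qquad W=w-(w\cdot e)e,\qquad\sigma^2=\mathbb E|W|^2 .$$

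The vector $W$ is centered. For the prior we have $\Psi=1$.

The version space is a cone, so $|w|$ is independent of $w/|w|$ and has the same law as under $\gamma$. Thus $\sigma^2=d\,\mathbb E\sin^2\vartheta$ and $\Psi=1-|m|^2/(\mathbb E|w|)^2$, where $d-1\le(\mathbb E|w|)^2\le d$.

Moreover, $\Psi=\mathbb E\sin^2\vartheta+\operatorname{Var}(\cos\vartheta)$, and (2) gives $\operatorname{Var}(\cos\vartheta)\le\mathbb E\sin^2\vartheta/(d-2)$. Using also $\vartheta^2\le5(1-\cos\vartheta)$, we get

$$\sigma^2/d\le\Psi\le2\sigma^2/d,\qquad\mathbb E\vartheta^2\le5\Psi.\tag{15}$$

Let $\Psi_t$ be the value of $\Psi$ after $t$ rounds. Since $m_t$ is a martingale,

$$\mathbb E[\Psi_t\mid\mathcal G_{t-1}]=(1-c_t)\Psi_{t-1},\qquad c_t=\frac{\mathbb E[\,|m_t-m_{t-1}|^2\mid\mathcal G_{t-1}]}{(\mathbb E|w|)^2\,\Psi_{t-1}} .$$

Call a posterior *$\delta$-elongated* if $\operatorname{Cov}W$ has an eigenvalue of at least $\delta\sigma^2$. The next lemma says that elongated posteriors shrink quickly, and that all other small posteriors have the predicted information gain.

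**Lemma 11.** *The following hold in any round $t$.*

*(a) A fresh input is accepted with probability at least $c\sqrt{\Psi_{t-1}}$.*

*(b) If $\Psi_{t-1}\le1/4$ and $\mu_{t-1}$ is $\delta$-elongated, then $c_t\ge c(\delta)>0$.*

*(c) For every $\epsilon>0$ there is $\delta\in(0,1/4)$ such that, if $d\ge1/\delta$, $\Psi_{t-1}\le\delta$, and $\mu_{t-1}$ is not $\delta$-elongated, then $\big|\mathbb E[h(p(x_t))\mid\mathcal G_{t-1}]-I_k\big|\le\epsilon$.*

*Proof.* We use two facts about a real log-concave variable $Z$ [LV07]. Its density is at most $1/\operatorname{sd}(Z)$, and it lies on each side of its mean with probability at least $\exp(-1)$. It follows that $\mathbb E|Z|\ge\operatorname{sd}(Z)/4$, and that

$$|\mathbb EZ|\le\tfrac1{40}\ \text{ and }\ \operatorname{sd}(Z)\ge\tfrac14\quad\Longrightarrow\quad\tfrac14\le\Pr(Z>0)\le\tfrac34 .\tag{16}$$

If $\Psi>1/4$, the posterior covariance has trace at least $d/4$ and operator norm at most one. So $Z=x\cdot w/\sqrt d$ has standard deviation at least $1/4$ for all but a vanishing fraction of inputs $x$. Its mean is a centered Gaussian function of $x$ with variance at most one. Thus (16) applies with constant probability, and (a) follows in this case.

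Now let $\Psi\le1/4$, so that $|m|^2\ge d/2$. Write $x=(a\sigma/|m|)e+x_\perp$, with $x_\perp$ orthogonal to $e$. By (15), $a$ is a centered Gaussian variable whose variance is at least 2 and of order $1/\Psi$. Given $x$, set

$$Z=\frac{x\cdot w}\sigma=a\,\frac{w\cdot e}{|m|}+\frac{x_\perp\cdot W}\sigma .$$

The first term has mean $a$ and standard deviation at most $|a|/|m|$. The second is centered, and we call its variance $V$.

As a function of $x_\perp$, $V$ is a Gaussian quadratic form with $\mathbb EV=1$ and $\mathbb EV^2\le3$. By the Paley–Zygmund inequality, $\Pr(V\ge1/4)\ge3/16$. On the event

$$\mathcal E=\{|a|\le1/40,\ V\ge1/4\},$$

(16) applies, and $\Pr(\mathcal E)\ge c\sqrt\Psi$. This proves (a).

We also need upper bounds on the acceptance probability. An input is accepted with probability at most $C$ times the posterior probability that $w$ and $e$ label it differently. For fixed $w$, this disagreement has probability $\vartheta/\pi$ over $x$. It forces $|x\cdot e|\le\vartheta\zeta$, where $\zeta$ is the length of the projection of $x$ on the plane of $e$ and $w$, and $\zeta$ is independent of the disagreement. By (15) and Markov's inequality for $\zeta$,

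$$\Pr(\text{accept})\le C\sqrt\Psi,\qquad\Pr(\text{accept},\ |a|>M)\le\frac{C\,|m|\,\mathbb E\vartheta^2}{M\sigma}\le\frac{C\sqrt\Psi}M .$$

So the accepted pair $(a,x_\perp)$ satisfies $\Pr(|a|>M)\le C/M$. Its density, relative to Lebesgue measure in $a$ and Gaussian measure in $x_\perp$, is at least $c$ on $\mathcal E$.

For (b), let $f$ be a unit eigenvector for the large eigenvalue. Put $Y=f\cdot W/\sigma$ and $x_\perp=x_ff+x'$, with $x'$ orthogonal to $f$. Consider the event

$$|a|\le1/40,\qquad x_f\ge48/\sqrt\delta,\qquad\operatorname{Var}(x'\cdot W)\le4\sigma^2 .$$

It is contained in $\mathcal E$, and its last condition has Gaussian probability at least $3/4$. So the query lies in it with probability at least $c(\delta)$.

On this event, $Z=x_fY+Z'$ with $\mathbb E|Z'|\le3$. Hence

$$x_f\,\mathbb E[Y\operatorname{sign}Z]\ge x_f\,\mathbb E|Y|-6\ge x_f\sqrt\delta/8 .$$

Given such a query, the expected squared movement of the posterior mean is at least $\operatorname{Cov}(f\cdot w,\operatorname{sign}Z)^2\ge\delta\sigma^2/64$. With (15), this proves (b).

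For (c), take any sequence of such posteriors with $\delta\to0$. Lee and Vempala [LV24] show that a log-concave measure with covariance $A$ has Poincaré constant at most $C(\operatorname{Tr}A^2)^{1/2}$. For $W/\sigma$, this is at most $C\sqrt\delta$.

By Lemma 3, applied to multiples of $W/\sigma$, the conditional law of $x_\perp\cdot W/\sigma$ tends to $\mathcal N(0,1)$ in probability. So for each fixed $a$, $p(x)\to\Phi(a)$ in probability. Since $\Psi\to0$, the Gaussian density of $a$ becomes flat on $[-M,M]$. By dominated convergence,

$$\mathbb E\big[h(p(x_t))\mid\mathcal G_{t-1},\ |a|\le M\big]\to\mathbb E\big[h(\Phi(a_\infty))\mid|a_\infty|\le M\big].$$

Let $M\to\infty$ and use the tail bound $C/M$. ∎

### 5.2 Many rounds

We will use the fact that, for large $d$, a spherical cap of angular radius $z$ has normalized measure at most $z^{d-1}$.

**Lemma 12.** *If $d\to\infty$ and $n/d\to\infty$, then $L_n/n\to I_k$ in probability.*

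*Proof.* By (13), $L_n\le n$ with high probability. By (15), at least half of $\mu_n$ lies within angle $\sqrt{10\Psi_n}$ of $m_n$, so

$$e^{-L_n}\le2(10\Psi_n)^{(d-1)/2}.$$

Hence $\ln(1/\Psi_n)=O_P(n/d)$. The process $\Psi_t\exp(\sum_{i\le t}c_i)$ is a nonnegative supermartingale that starts at one. By Markov's inequality,

$$\sum_{t\le n}c_t\le\ln(1/\Psi_n)+O_P(1)=O_P(n/d).\tag{17}$$

Fix $\epsilon$, and take $\delta$ from Lemma 11(c). By Theorem 9 and Corollary 10(a), there is $\alpha_0$ such that $\Psi_{\lfloor\alpha_0d\rfloor}\le\epsilon\delta$ with high probability. The maximal inequality for nonnegative supermartingales shows that $\Psi_t\le\delta$ at all later times, with probability at least $1-\epsilon-o(1)$.

On this event, (17) and Lemma 11(b) leave only $O_P(n/d)$ later rounds in which the posterior is $\delta$-elongated. So all but $o_P(n)$ terms of (13) are within $\epsilon$ of $I_k$, and the remaining terms are bounded. ∎

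Small volume does not by itself imply small error, because the version space could be long and thin. The final step rules this out.

**Theorem 13.** *In the isotropic case with $k\ge1$, let $\hat w$ be either $m_n$ or a draw from $\mu_n$. If $d\to\infty$ and $n/d\to\infty$, then*

$$\frac dn\,\ln\frac1{\operatorname{err}(\hat w)}\to I_k\quad\text{in probability}.$$

*Proof.* Given $\mathcal G_n$ and $\hat w$, the target lies within angle $z$ of $\hat w$ with probability at most $z^{d-1}e^{L_n}$. By Lemma 12, for every $\epsilon>0$, the error is at least $e^{-(I_k+\epsilon)n/d}$ with high probability.

For the other direction, fix a small $\epsilon$ and put

$$r=e^{-(I_k-2\epsilon)n/d},\qquad U^*=\frac{w^*}{|w^*|},\qquad z_t=\frac{\sqrt d\,|x_t\cdot U^*|}{|x_t|}.$$

Let $H(z)=-\ln\Pr(|\xi|<z)$, which is integrable on $(0,\infty)$.

If $g\sim\mathcal N(0,r^2I_d/d)$, then $U^*+g\in K_n$ whenever $|x_t\cdot g|<|x_t\cdot U^*|$ for all $t$. Šidák's inequality [S67] says that the measure of an intersection of symmetric slabs, under a centered Gaussian law, is at least the product of their measures. Therefore

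$$\Pr_g(U^*+g\in K_n)\ge\exp\Big(-\sum_{t\le n}H(z_t/r)\Big).$$

The density of $U^*+g$ is at most $(3/r)^d$ times that of $\mathcal N(0,4I_d/d)$, and the latter law gives the cone $K_n$ measure $\gamma(K_n)$. So

$$L_n\le d\ln(3/r)+\sum_{t\le n}H(z_t/r).\tag{18}$$

Given $\mathcal G_{t-1}$, the query $x_t$ is independent of $U^*$. By Lemma 11(a), its density relative to the input law is at most $C/\sqrt{\Psi_{t-1}}$. For a Gaussian input, $\sqrt d\,|x\cdot U^*|/|x|$ has a bounded density. It follows that

$$\mathbb E[H(z_t/r)\mid\mathcal G_{t-1}]\le Cr/\sqrt{\Psi_{t-1}} .$$

Let $\tau$ be the first time at which $\sqrt{\Psi_\tau}\le r/\epsilon^2$. The sum $\sum_{t\le\tau\wedge n}H(z_t/r)$ has expectation at most $C\epsilon^2n$, so it is at most $\epsilon n$ with probability at least $1-C\epsilon$. If in addition $\tau>n$, then (18) gives $L_n\le(I_k-\epsilon)n+d\ln3$. By Lemma 12, this has vanishing probability. Thus

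$$\Pr(\tau\le n)\ge1-C\epsilon-o(1).$$

By the maximal inequality, after time $\tau$ the supermartingale $\Psi_t$ exceeds $r^2/\epsilon^5$ with probability at most $\epsilon$. By (15), applied to both $w^*$ and the posterior draw, $\operatorname{err}(\hat w)\le Cr/\epsilon^3$ with probability at least $1-C\epsilon-o(1)$. Since $n/d\to\infty$, the factor $C/\epsilon^3$ does not affect the exponent. Let $\epsilon\to0$. ∎

## 6 Related work

**Query-by-committee.** The algorithm, its isotropic learning curve and the constant $I_k$ are due to [SOS92]. The analysis in [FSST97] bounds the information gain of a two-member committee from below and deduces exponential decay of the error. Other active learners for linear separators also have label complexity of order $d\log(1/\epsilon)$, up to logarithmic factors in some cases [DKM05, BL13]. These bounds do not identify the leading constant. QBC was kernelized in [GNT05], and Theorem 9 describes it in the model where the features are Gaussian.

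**Exact learning curves.** The passive curves for the perceptron were predicted in [GT90, OH91] and proved in [BKMMZ19]. They are the case $k=0$, $\Sigma=I_d$ of Theorem 9. For selected data, [CSZ19] derive limits on pool-based learning by the replica method, and note that selection removes the guarantees available for independent examples. Replica calculations also underlie the scaling laws for data pruning in [SGSGM22]. Rigorous asymptotics are given in [KMT24] for a single round of selection guided by a fixed surrogate model. In our setting the selection rule changes after every label.

**Techniques.** Leaving out one constraint is the cavity method [M89]. It was made rigorous for perceptrons with independent constraints, using log-concavity, in [ST03, T11]. The proof of Theorem 7 follows that outline, with the random thinning and the test function of Lemma 6 taking the place of independence. Lemma 1 is a form of Berlekamp's conservation of volume [B64]. Related bounds on the expected reciprocal of a posterior mass were used for Thompson sampling in [LL16] and for QBC in [DT18].

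**Limitations.** Our proofs require Gaussian inputs and exact posterior samples. Outside the regime $n=O(D)$, we have determined only the exponent, and only for isotropic inputs. Whether Corollary 10(b) holds for a single fixed covariance operator as $n\to\infty$ remains open.

## A Deferred proofs

### A.1 Proof of Lemma 6

For any $\psi$ of the stated form, $T\psi$ is continuous, with limits $\psi(0)$ at $-\infty$ and $0$ at $+\infty$. Let $\psi_0(z)=\min\{1,(1-z)_+\}$. Then $\chi-T\psi_0$ belongs to the space $C_0(\mathbb R)$ of continuous functions that vanish at infinity. For (a), it is therefore enough to show that the functions $Tf$, with $f$ Lipschitz and compactly supported in $(0,\infty)$, are dense in $C_0(\mathbb R)$.

If they are not, the Hahn–Banach theorem gives a nonzero finite signed measure $\beta$ that annihilates all of them. By Fubini's theorem, $\int f(z)\varphi(z)F(z)\,dz=0$ for every such $f$, where

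$$F(z)=\int e^{az}\,\frac{e^{-a^2/2}}{\Phi(a)}\,\beta(da).$$

The weight $e^{-a^2/2}/\Phi(a)$ is $O(1+|a|)$ for $a<0$ and at most $2e^{-a^2/2}$ for $a\ge0$. So $F$ is holomorphic on $\operatorname{Re}z>0$. It vanishes on $(0,\infty)$, and hence on this whole half-plane. On the line $\operatorname{Re}z=1$, it is the Fourier transform of the finite measure $e^{a-a^2/2}\Phi(a)^{-1}\beta(da)$. Thus $\beta=0$, a contradiction.

For (b), rescaling reduces the claim to the case $v=1$. By (6), and because $\chi$ has limits at both ends of the line, $B_\eta(\cdot,1)\to\chi$ uniformly as $\eta\to0$. It remains to show that $P^\eta_{\omega,1}\psi-T\psi(\omega)\to0$ along any sequence with $\eta\to0$ and $\omega$ converging in $[-\infty,\infty]$.

If the limit of $\omega$ is finite, this follows from dominated convergence. If it is $+\infty$, both terms tend to zero.

Suppose that $\omega\to-\infty$. The measure $P^\eta_{\omega,1}$ is the law of $z\sim\mathcal N(\omega,1)$ conditioned on $y=z+\eta\xi$ being positive. Under this conditioning, $y\to0$ in probability. Given $y$, the variable $z$ is Gaussian with mean $(y+\eta^2\omega)/(1+\eta^2)\le y$ and variance at most $\eta^2$. So $z_+\to0$ in probability, and both terms tend to $\psi(0)$. ∎

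### A.2 Proof of Corollary 10

In both parts $s_{\max}=\infty$. If $s(\alpha)$ were bounded, the left side of (1) would be bounded while the right side grew linearly. So $s(\alpha)\to\infty$, and

$$\varepsilon(\alpha)\sim\frac{\sqrt2}\pi\,e^{-s(\alpha)/2}.$$

For $k\ge1$, the family of laws of $a_r$ is tight, and the total variation distance between $a_r$ and $a_\infty$ is $O(e^{-r})$. Tightness gives $G(r,S)\ge c$ whenever $0\le S-r\le1$. By (12),

$$\alpha(S)-\alpha((S-1)_+)\le CN(S).\tag{19}$$

*(a)* Here $N\le1$, so by (19) the measure $d\alpha$ has bounded mass on every unit interval. We have $|I(r)-I_k|\le Ce^{-r}$. Also, $h\circ\Phi$ is bounded and integrable, and the density of $a_{r,S}$ is at most $(e^{S-r}-1)^{-1/2}$. Hence

$$\mathbb E\,h(\Phi(a_{r,S}))\le Ce^{-(S-r)/2}.$$

Substituting these two bounds into (14) gives $I_k\alpha=s(\alpha)/2+O(1)$.

*(b)* Let $k\ge1$, and put

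$$g(t)=\mathbb EJ\big(e^{t/2}a_\infty+\sqrt{e^t-1}\,\xi\big).$$

By (19), the function $f(s)=e^{-\beta s}\alpha(s)$ is bounded. We extend it by zero to $s<0$.

Since $|G(r,s)-g(s-r)|\le Ce^{-r}$, equation (12) gives $\int_0^sg(s-r)\,d\alpha(r)\sim c_0e^{\beta s}$. Integrating over $s\in[0,S]$, we get

$$\int_0^\infty e^{-\beta t}g(t)\,f(S-t)\,dt\to c_0/\beta\qquad\text{as }S\to\infty.\tag{20}$$

We claim that $g$ is nonincreasing. Let $M(a)=\mathbb E[a+\xi\mid a+\xi>0]$, which is an increasing function. Then $(\ln J)'(a)=M(-a)-M(a)$, so $J$ is even and decreasing on $[0,\infty)$. Both $a_\infty$ and $\xi$ have symmetric unimodal densities, and a convolution of symmetric unimodal functions is again symmetric and unimodal. Conditioning on each variable in turn shows that $\mathbb EJ(c_1a_\infty+c_2\xi)$ is nonincreasing in each of $c_1,c_2\ge0$, which proves the claim.

The kernel $e^{-\beta t}g(t)$ is thus positive and strictly decreasing on $[0,\infty)$. Its sine transform is nonzero at every nonzero frequency, so its Fourier transform has no real zeros.

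The Wiener–Pitt theorem [K04, Chapter II] applies to integrable kernels with this property. It states that if $f$ is bounded and slowly decreasing, and its convolution with the kernel tends to $A$ times the integral of the kernel, then $f(s)\to A$. Here *slowly decreasing* means that $\liminf(f(s')-f(s))\ge0$ as $s\to\infty$ and $0\le s'-s\to0$. Our $f$ has this property because it is bounded and $\alpha(s)$ is nondecreasing.

So (20) gives $f(s)\to c_0/E_k$. That is, $e^{\beta s(\alpha)}\sim E_k\alpha/c_0$, which is the stated asymptotic.

For $k=0$, we have $a_{r,s}\sim\mathcal N(0,e^s-1)$ for every $r$, so $G(r,s)=\Theta(e^{-s/2})$. Equation (1) then gives $\alpha=\Theta(e^{(\beta+1/2)s(\alpha)})$, and hence $\varepsilon(\alpha)=\Theta(\alpha^{-(b-1)/(b+1)})$. ∎
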